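# Optimal Gradient Checkpoint Search with Multi-Input Segments on Arbitrary Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient checkpointing stores some tensors of a network and recomputes the others one segment at a time. Feng and Huang minimize the resulting peak memory in polynomial time on arbitrary computation graphs, provided that every segment has one input and one output. We determine exactly how far this proviso can be relaxed. The optimum can still be found in polynomial time, on arbitrary graphs with arbitrary tensor sizes, when segments have up to **three inputs** and one output, or one input and up to three outputs. Every other downward-closed rule on the numbers of inputs and outputs makes the search APX-hard. On graphs of bounded in-degree, we solve the one-output problem for any fixed number of inputs. The larger solution space can lower peak memory by a factor of $\Omega(n)$ on $n$ tensors, and by $\Omega(\sqrt n)$ at in-degree two. We also give a fully polynomial approximation scheme for recomputation time under a memory budget.

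## 1. Introduction

Backpropagation needs the intermediate tensors of the forward pass, and keeping all of them limits the size of trainable networks. Gradient checkpointing keeps a subset, the gradient checkpoints (GCs). The remaining tensors fall into segments, and each segment is recomputed once during the backward pass. Peak memory is the cost of the GCs plus the cost of the largest segment.

Feng and Huang [7] minimize this quantity on an Arbitrary Computation Graph (ACG) with $n$ vertices and $m$ edges in $O(n^2m+n^3\log n)$ time. Their main theorem says that a division tree represents the whole solution space. That space consists of the GC sets in which each segment reads a single GC and feeds a single GC.

The restriction is costly. Suppose that every layer of a chain also reads one shared tensor, as a decoder reads the output of an encoder. Then single-input segments save no memory, whereas two-input segments reduce it to $O(\sqrt n)$. The difficulty is that multi-input segments overlap in more ways than the division tree of [7] can express.

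We keep the objective of [7] and prove the following.

- **Three inputs on every graph.** Optimal GCs over all segments with at most three inputs and one output can be found in polynomial time (Theorem 2).
- **Any fixed number of inputs at bounded in-degree** (Theorem 1).
- **A complete division tree** for these larger spaces, which also supports a memory budget (Theorems 3 and 4).
- **An exact boundary.** Unless P = NP, the three-input rule and its mirror image are the only maximal tractable rules (Theorem 5).

In particular, assuming P ≠ NP, the search with at most $a$ inputs and $b$ outputs per segment is polynomial **if and only if $ab\le 3$**. The theorem of [7] is the case $ab=1$.

## 2. Related Work

Checkpointing on chains has been studied for uniform costs [3, 10, 11] and for heterogeneous costs [12]. Hong et al. [13] minimize the objective of [7] on chains in $O(n^3)$ time, and a modified objective in linear time.

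Other methods treat general graphs under different memory models. Kusumoto et al. [16] run a dynamic program over the lower sets of the graph. There may be exponentially many of these, and their polynomial variant gives up optimality. Checkmate [14] solves an integer program. Kumar et al. [15] bound memory in terms of treewidth, without finding the optimum of a given instance. Recent systems such as TapeSAC [17] plan from measured costs. With no restriction on segments, our objective is a form of weighted vertex integrity, which is NP-hard [6]. To our knowledge, [7] has remained the most general polynomial-time exact result for this objective on all graphs (Table 1).

Several of our tools are borrowed. Enumerating the cost of the largest segment follows [7]. The closest precedent for Section 4 is in circuit design, where Cong and Ding [4] optimally cover a circuit of bounded fan-in by disjoint single-output cones with few inputs. Elimination along clique separators is due to Tarjan [18], and Brandstädt and Hoàng [2] combine it with nearly chordal graphs. Our division tree is a tree decomposition of bounded independence number in the sense of [5]. The main new ingredient is the structure of overlapping three-input segments, which holds without any degree bound.

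**Table 1.** Methods for GC search.

| Approach | Graphs | Segments | Exact in polynomial time | Memory budget |
|---|---|---|---|---|
| Hong et al. [13] | chains | intervals | yes | no |
| Kusumoto et al. [16] | arbitrary | differences of lower sets | no | yes |
| Feng and Huang [7] | arbitrary | 1 input, 1 output | yes | no |
| This paper | arbitrary | ≤ 3 inputs, 1 output | yes | $1+\varepsilon$ in recomputation time |
| This paper | bounded in-degree | ≤ $a$ inputs for any fixed $a$, 1 output | yes | $1+\varepsilon$ in recomputation time |

## 3. Overview

As in [7], the search runs once before training, and each tensor is recomputed at most once.

Section 4 formulates the problem and reduces it to packing segments with a common output. This settles graphs of bounded in-degree.

Section 5 treats arbitrary graphs. It describes how segments with a common output overlap, derives the solver and the division tree, and proves that all remaining rules are hard.

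Section 6 quantifies the memory saved, and Section 7 concludes.

## 4. Bounded In-degree Computation Graph

A computation graph is a directed acyclic graph $G=(V,E)$ with a single source $s$ and a single target $t$. Each vertex $v$ is a tensor with an integer memory cost $l(v)\ge0$, and $l(X)=\sum_{v\in X}l(v)$. As in [7], the edges are operations. We fix a topological order. Connectivity always ignores edge directions.

The *inputs* of $X\subseteq V$ are the vertices outside $X$ with an edge into $X$. The *outputs* are the vertices outside $X$ with an edge from $X$.

**Definition 1 (Segment).** A GC set is a set $S\subseteq V$ containing $s$ and $t$. Its *segments* are the connected components of $G-S$. A segment with $a$ inputs and $b$ outputs has *type* $(a,b)$. The peak memory of $S$ is

$$M(S)=l(S)+\max_{X\text{ a segment of }S} l(X),\tag{1}$$

where an empty maximum is $0$.

**Definition 2 (Rule).** A *rule* is a nonempty set $\Theta$ of pairs of positive integers that is closed under decreasing either coordinate. A GC set is *allowed* if all its segments have types in $\Theta$. The problem $\mathrm{GC}(\Theta)$ asks for an allowed set minimizing (1). We write $\Theta_a=\{(1,1),\dots,(a,1)\}$.

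The problem of [7] is $\mathrm{GC}(\Theta_1)$. An Independent Segment there may consist of several parallel components, but splitting it into components never increases (1). Reversing all edges exchanges inputs and outputs, so every result has a *mirror image*.

A set allowed by $\Theta_a$ can be trained with one re-forward. Visit the GCs in reverse topological order. On reaching a GC $o$, its gradient is complete, because every successor of $o$ is a later GC or lies in a segment with a later output. Then recompute, back-propagate and free the segments with output $o$, one at a time. For the mirror rule, handle each segment on reaching its input.

From here through Section 5.3, we fix a constant $a$ and the rule $\Theta_a$.

**Definition 3 (Candidate).** A *candidate* is a nonempty connected set $X\subseteq V\setminus\{s,t\}$ with at most $a$ inputs and exactly one output, denoted $o(X)$. Two candidates are *compatible* if they are disjoint and no edge joins them. Otherwise they *conflict*. A *clique* is a family of pairwise conflicting candidates.

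Allowed GC sets correspond bijectively to pairwise compatible families $\mathcal P$, through $S=V\setminus\bigcup\mathcal P$. Every path from a vertex of $X$ to $t$ leaves $X$ at $o(X)$. Hence $o(X)$ comes after every vertex of $X$.

**Lemma 1.** Each vertex is the output of $O(n^a)$ candidates. Candidates with the same output conflict if and only if they intersect. If $o(X)$ comes before $o(Y)$, then $X$ and $Y$ conflict if and only if $o(X)\in Y$.

*Proof.* Fix the set $B$ consisting of the output and all inputs but one, and fix a spanning forest of $G-B$. If $p$ is the remaining input of $X$, then $X$ is a component of $G-B-p$ adjacent to $p$. So the forest has an edge joining $p$ to some $x\in X$, and the pair $(p,x)$ determines $X$. This gives at most $2n$ candidates for each of the $O(n^{a-1})$ choices of $B$ with a given output.

An edge from $X$ to a disjoint candidate $Y$ forces $o(X)\in Y$, and so $o(X)$ comes before $o(Y)$. This proves the second statement, and the third for disjoint candidates.

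Finally, suppose that $X$ and $Y$ share a vertex and that $o(X)$ comes before $o(Y)$. A path from that vertex to $o(X)$ never visits $o(Y)$, so it stays in $Y$. Thus $o(X)\in Y$. ∎

All candidates can be listed in $O(n^{a+3})$ time, by deleting each set of at most $a+1$ vertices and inspecting the components.

For real weights $g$ on a family $\mathcal H$ of candidates, let $\mathrm{opt}_g(\mathcal H)$ be the maximum weight of a compatible subfamily, possibly empty. Let $\mathcal H\ominus X$ denote the members of $\mathcal H$ compatible with $X$. The next lemma is Tarjan's elimination step [18].

**Lemma 2.** Let $\mathcal A\subseteq\mathcal H$. Let $\mathcal Q\subseteq\mathcal H\setminus\mathcal A$ be a clique containing every member of $\mathcal H\setminus\mathcal A$ that conflicts with a member of $\mathcal A$. Put

$$g'(X)=g(X)-\mathrm{opt}_g(\mathcal A)+\mathrm{opt}_g(\mathcal A\ominus X)\qquad(X\in\mathcal Q),$$

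and $g'=g$ elsewhere. Then $\mathrm{opt}_g(\mathcal H)=\mathrm{opt}_g(\mathcal A)+\mathrm{opt}_{g'}(\mathcal H\setminus\mathcal A)$. An optimal family is obtained by extending a $g'$-optimal subfamily of $\mathcal H\setminus\mathcal A$ optimally into $\mathcal A$.

*Proof.* A compatible family $\mathcal P\subseteq\mathcal H\setminus\mathcal A$ has at most one member in $\mathcal Q$. Its best extension into $\mathcal A$ adds $\mathrm{opt}_g(\mathcal A\ominus X)$ if it has such a member $X$, and adds $\mathrm{opt}_g(\mathcal A)$ otherwise. In both cases the total is $g'(\mathcal P)+\mathrm{opt}_g(\mathcal A)$. ∎

**Algorithm 1 (Multi-input Solver).**

1. List all candidates.
2. For each $C\in\{0\}\cup\{l(X):X\text{ a candidate}\}$, run the following round on the candidates with $l(X)\le C$, starting from $g(X)=l(X)$.
   - (a) For each vertex $o$ in topological order, find a maximum-weight family $\mathcal P_o$ of disjoint candidates with output $o$. Subtract its weight from $g(X)$ for every candidate $X$ containing $o$.
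   - (b) Set $\mathcal P=\emptyset$. For each $o$ in reverse order, add $\mathcal P_o$ to $\mathcal P$ unless a member of $\mathcal P$ contains $o$.
   - (c) Record $S=V\setminus\bigcup\mathcal P$.
3. Return the recorded set with the smallest $M(S)$.

**Lemma 3.** Algorithm 1 solves $\mathrm{GC}(\Theta_a)$ on every computation graph. If the packing in step (a) takes $T$ operations, the algorithm takes $O(n^{2a+2}(n+T/n^a))$ operations.

*Proof.* Step (a) applies Lemma 2, with $\mathcal A$ the candidates with output $o$ and $\mathcal Q$ the candidates containing $o$. By Lemma 1 the hypothesis holds, and $\mathcal A\ominus X$ is empty for $X\in\mathcal Q$. Step (b) performs the optimal extensions. So round $C$ minimizes $l(S)$ among allowed sets whose segments cost at most $C$.

Let $C$ be the largest segment cost of an optimal set $S^*$. That round gives $M(S)\le l(S^*)+C=M(S^*)$.

There are $O(n^{a+1})$ rounds. Each takes $nT$ operations for packing and $O(n^{a+2})$ for the rest. The amounts subtracted from any weight sum to at most $l(V)$, so all numbers have polynomial length. ∎

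**Theorem 1.** For every fixed $a$, $\mathrm{GC}(\Theta_a)$ can be solved in $O(n^{2a+2}(n+2^\Delta))$ operations on graphs of in-degree at most $\Delta$.

*Proof.* For a candidate $X$ with output $o$, let $\pi(X)\neq\emptyset$ be the set of in-neighbours of $o$ that lie in $X$. If two such candidates share a vertex, a path from it to $o$ stays in both until its last step. So $X$ and $Y$ intersect if and only if $\pi(X)$ and $\pi(Y)$ do.

The best packing that uses only a set $P$ of in-neighbours therefore has weight

$$f(P)=\max\Big(0,\ \max_{\pi(X)\subseteq P}\big(g(X)+f(P\setminus\pi(X))\big)\Big).$$

This gives $T=O(2^\Delta n^a)$ in Lemma 3. ∎

## 5. Arbitrary Computation Graph (ACG)

A sum or a concatenation can have unbounded in-degree. The packing in step (a) is then a general independent set problem when $a\ge4$, as Section 5.4 shows. For $a\le3$ it has more structure.

### 5.1 Segments with a Common Output

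In Sections 5.1 and 5.2, all candidates have the same output $o$, so conflicting means intersecting.

**Definition 4 (Closed set).** A set $Z\subseteq V\setminus\{s,t,o\}$ is *closed* if every edge leaving $Z$ ends at $o$.

Candidates are closed, and so are unions of closed sets. No edge joins two disjoint closed sets.

**Lemma 4.** Let $X$ be connected and closed.

1. If $X$ meets a closed set $Z$ and $X\not\subseteq Z$, then $X$ contains an input of $Z$.
2. If $X$ meets two disjoint closed sets $Z$ and $Z'$, then $X$ has an input outside $Z\cup Z'$.
3. If $Z$ and $Z'$ in part 2 are connected and $X$ contains neither, then $X$ has an input in $Z$, an input in $Z'$, and an input outside both.

*Proof.* (1) Some edge joins $X\cap Z$ to $X\setminus Z$. It cannot leave $Z$, because $o\notin X$. So its tail is an input of $Z$.

(2) Walking backwards towards $s$ shows that each vertex of $X$ is reached from an input of $X$ by a path whose later vertices lie in $X$. If all inputs were in the closed set $Z\cup Z'$, we would have $X\subseteq Z\cup Z'$. This is impossible, since $X$ is connected and no edge joins $Z$ to $Z'$.

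(3) Apply part 1 to the connected sets $Z$ and $Z'$, with $X$ as the closed set. Then apply part 2. ∎

### 5.2 Rings and Division

**Definition 5 (Ring).** A *ring* is a cyclic sequence of $r\ge4$ candidates $Y_1,\dots,Y_r$ in which two members intersect exactly when they are consecutive. A family with no ring is *chordal*.

A ring member $Y_i$ meets the disjoint sets $Y_{i-1}$ and $Y_{i+1}$. It contains neither, because they meet $Y_{i-2}$ and $Y_{i+2}$ respectively. By Lemma 4(3),

$$Y_i\text{ has an input in }Y_{i-1},\text{ an input in }Y_{i+1},\text{ and a third input.}\tag{2}$$

So **for $a\le2$, every family with a common output is chordal.** For $a=3$ rings do occur, but they attach to the other candidates in a restricted way.

**Lemma 5 (Ring lemma).** Let $a=3$. Let $U$ be the union of a ring, and let $W$ be a connected closed set disjoint from $U$. Then the candidates that meet both $U$ and $W$ form a clique.

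*Proof.* Suppose that two such candidates $L$ and $R$ are disjoint. Then $L$ contains neither $U$ nor $W$. By Lemma 4(3), $L$ has exactly one input in $U$; call it $u$. Lemma 4(1) then gives:

$$\text{a ring member that meets }L\text{ and avoids }u\text{ is contained in }L.\tag{3}$$

*First, $L$ contains a ring member.* Since $L$ meets $U$ and $L\not\subseteq U$, it contains an input $p$ of $U$. This vertex is an input of some $Y_i$. By (2), the other two inputs of $Y_i$ lie in $Y_{i-1}$ and $Y_{i+1}$.

If $L$ missed $Y_{i-1}$, then $Y_{i-1}$ and $L\cup Y_{i+1}$ would be disjoint closed sets that both meet $Y_i$ and together contain all its inputs. This contradicts Lemma 4(2). So $L$ meets $Y_{i-1}$, and likewise $Y_{i+1}$. These two are disjoint, so one of them avoids $u$. By (3), that one is contained in $L$.

*Second, $L$ meets every ring member.* The vertex $u$ lies in one member or in two consecutive members. The members avoiding $u$ therefore form a path along the ring, and one of them is contained in $L$. Applying (3) along the path shows that all of them are. A member containing $u$ is closed, so it also contains a successor of $u$ in $L$.

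By symmetry, $R$ also meets every ring member. In particular it meets one contained in $L$, a contradiction. ∎

**Definition 6 (Prime family).** A nonempty family is *prime* if its conflict graph is connected and cannot be disconnected by deleting a clique.

**Lemma 6.** Let $a=3$ and let $\mathcal B$ be prime. Then $\mathcal B\ominus X$ is chordal for every $X\in\mathcal B$.

*Proof.* Suppose that $\mathcal B\ominus X$ contains a ring with union $U$. Among the members of $\mathcal B$ disjoint from $U$, let $\mathcal W$ be the component of the conflict graph containing $X$. Its union $W$ is connected, closed and disjoint from $U$.

Every member of $\mathcal B\setminus\mathcal W$ that meets $W$ also meets $U$. By Lemma 5, these members form a clique. The clique contains no ring member, and deleting it separates $\mathcal W$ from the ring. This contradicts primality. ∎

### 5.3 Division Tree and ACG Solver

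We use two published results about graphs on $N$ vertices.

- **Chordal graphs** [8, 9]. A maximum-weight independent set of a chordal graph can be found in $O(N^2)$ operations. A tree decomposition whose bags are cliques can be found in polynomial time.
- **Clique separators** [18]. For any graph, one can find in $O(N^3)$ time an ordered partition $\mathcal A_1,\dots,\mathcal A_r$ of the vertices and possibly empty cliques $\mathcal Q_i\subseteq\bigcup_{j>i}\mathcal A_j$ with two properties. The clique $\mathcal Q_i$ contains all neighbours of $\mathcal A_i$ in later parts, and $\mathcal A_i\cup\mathcal Q_i$ is prime.

**Algorithm 2 (Packing at one output, $a=3$).**

1. Compute the parts $\mathcal A_i$ and cliques $\mathcal Q_i$ of the conflict graph.
2. For $i=1,\dots,r$, using the current weights:
   - (a) Compute $\mathrm{opt}_g(\mathcal A_i\ominus X)$ for every $X\in\mathcal A_i\cup\mathcal Q_i$ with the chordal algorithm.
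   - (b) Set $\mathrm{opt}_g(\mathcal A_i)=\max\big(0,\max_{X\in\mathcal A_i}(g(X)+\mathrm{opt}_g(\mathcal A_i\ominus X))\big)$.
   - (c) Eliminate $\mathcal A_i$ by Lemma 2.
3. Recover the optimal family by extending into $\mathcal A_r,\dots,\mathcal A_1$ in turn.

**Theorem 2.** On arbitrary computation graphs with arbitrary costs, $\mathrm{GC}(\Theta_2)$ can be solved in $O(n^8)$ operations and $\mathrm{GC}(\Theta_3)$ in $O(n^{14})$ operations. The same holds for their mirror images.

*Proof.* Use Algorithm 1. The conflict graphs for all outputs are built once, in $O(n^{2a+2})$ time. Each has $N=O(n^a)$ vertices.

For $a=2$ these graphs are chordal by (2), so $T=O(n^4)$.

For $a=3$, each family in step 2(a) of Algorithm 2 is chordal by Lemma 6. Step 2(b) tries every choice of one member, and Lemma 2 justifies the remaining steps. The cost is $O(N^3+\sum_iN|\mathcal A_i|^2)=O(N^3)$, so $T=O(n^9)$.

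Lemma 3 now gives both bounds. ∎

The same structure organizes all candidates, over all outputs, in one tree.

**Definition 7 (Division tree).** A *division tree* is a tree whose nodes carry *bags* of candidates, subject to two conditions. The bags containing any given candidate form a nonempty subtree, and any two conflicting candidates share a bag. Its *width* is the largest size of a compatible family within a bag.

Such a tree is *complete*: the allowed GC sets correspond bijectively to the selections of candidates that are compatible within each bag.

**Theorem 3.** A division tree, independent of the costs, can be built in polynomial time. Its width is at most $1$ for $a\le2$, at most $3$ for $a=3$, and at most $\Delta$ for any fixed $a$ on graphs of in-degree at most $\Delta$.

*Proof.* Every clique lies in some bag of a division tree, by the Helly property of subtrees. Suppose two families overlap in a clique and every conflict in their union lies within one of them. Their trees can then be *glued*, without increasing the width, by joining two bags that contain the clique.

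First consider the candidates with one output $o$. For $a\le2$ they are chordal, which gives width at most $1$. For in-degree at most $\Delta$, a single bag has width at most $\Delta$.

For $a=3$, take a prime family $\mathcal B=\mathcal A_i\cup\mathcal Q_i$ and an inclusion-minimal member $X$. By Lemma 4(1), every other member that meets $X$ contains an input of $X$. Three disjoint such members would contain all inputs of $X$, contradicting Lemma 4(2). So the members meeting $X$, including $X$ itself, contain no compatible triple.

Add these members to every bag of a width-$1$ tree for the chordal family $\mathcal B\ominus X$, using one empty bag if that family is empty. This gives width at most $3$ for $\mathcal B$. Glue these trees along $\mathcal Q_{r-1},\dots,\mathcal Q_1$.

Finally, add the clique of candidates containing $o$ to every bag of the tree for $o$. By Lemma 1 they conflict with everything in those bags, so the width bound is preserved. Glue the trees of all outputs along these cliques, in reverse topological order. ∎

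The tree lets us impose a memory budget, which the solver of [7] does not support. Let $\tau(v)\ge0$ be the time needed to recompute $v$.

**Theorem 4.** Suppose that $a\le3$, or that $a$ and the in-degree are bounded by constants. Given $B$ and $\varepsilon>0$, one can decide whether some allowed set has $M(S)\le B$. If so, one can find such a set whose recomputation time $\tau(V\setminus S)$ is within a factor $1+\varepsilon$ of the minimum. The running time is polynomial in the input size and $1/\varepsilon$.

*Proof.* Try every value $C$ of Algorithm 1, and every $D$ that is $0$ or the time of a candidate. Keep the candidates with $l(X)\le C$ and $\tau(X)\le D$. Round their times to $\lfloor n\tau(X)/(\varepsilon D)\rfloor$, or to $0$ if $D=0$. A compatible family has at most $n$ members, so its rounded time is at most $n^2/\varepsilon$.

Root the division tree at a new empty bag. Keep one table entry for each node $z$, each compatible family $\mathcal I$ in its bag $\mathcal B_z$, and each rounded time $j$. The entry is the largest total memory cost of a family $\mathcal J$ of rounded time $j$ such that $\mathcal I\cup\mathcal J$ is compatible and all members of $\mathcal J$ occur below $z$ but not in $\mathcal B_z$.

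A child $y$ contributes through any compatible $\mathcal I'\subseteq\mathcal B_y$ with $\mathcal I'\cap\mathcal B_z=\mathcal I\cap\mathcal B_y$. Its contribution is its own entry together with $\mathcal I'\setminus\mathcal B_z$. By Definition 7, the contributions of different children are compatible with each other and with $\mathcal I$. They therefore combine by $(\max,+)$ convolution over $j$. Bounded width makes the tables polynomial.

At the root, take the least $j$ whose entry is at least $l(V)+C-B$, if there is one. The corresponding GC set meets the budget. Return the fastest set found over all pairs $(C,D)$.

If the budget is feasible, let $\tau^*$ be the minimum time. When $C$ and $D$ are the largest segment cost and the largest segment time of an optimal set, that set is among those considered. Rounding then loses at most $\varepsilon D\le\varepsilon\tau^*$. ∎

### 5.4 Segment Types Beyond the Solver

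**Theorem 5.** Let $\Theta$ be any rule.

1. If $\Theta$ is contained in $\Theta_3$ or in its mirror image, then $\mathrm{GC}(\Theta)$ is solvable in polynomial time.
2. Otherwise, no polynomial-time algorithm approximates $\mathrm{GC}(\Theta)$ within $1+\varepsilon_0$ unless P = NP, where $\varepsilon_0>0$ is an absolute constant.
3. If $\Theta$ contains both $(2,1)$ and $(1,2)$, this hardness holds even when all in-degrees and out-degrees are at most $2$.

Together with Theorem 1, part 3 also classifies all finite rules on graphs of bounded degree.

*Proof.* Part 1 follows from Theorem 2 and the argument given there, which also covers $a=1$. Up to mirror image, any other rule falls into one of three cases:

- (A) it contains $(2,2)$;
- (B) it contains $(2,1)$ and $(1,2)$ but not $(2,2)$;
- (C) it contains $(4,1)$.

Alimonti and Kann [1] proved that, unless P = NP, minimum vertex cover on cubic graphs cannot be approximated in polynomial time within some constant factor greater than $1$. Let $J_0$ be a cubic graph with $\nu$ vertices, so that $\mathrm{vc}(J_0)\ge\nu/2$. Form $J$ by placing four new vertices on each edge, and put $h=|V(J)|=7\nu$.

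A cover of $J$ uses at least two new vertices on each subdivided edge, and at least three if it contains neither end. Two suffice when it contains an end. Hence $\mathrm{vc}(J)=\mathrm{vc}(J_0)+3\nu$, and a cover of $J$ of size $k$ yields a cover of $J_0$ of size at most $k-3\nu$.

In each case we build a graph in which the vertices of $J$ cost $1$, at least two *heavy* vertices cost $h$, and $s$ and $t$ cost $0$. We prove two claims:

- (i) every vertex cover $K$ of $J$ gives an allowed set with $M\le h+|K|+4$;
- (ii) every allowed set $S$ gives a vertex cover of $J$ of size at most $M(S)-h$.

A $(1+\varepsilon)$-approximation then yields a cover of $J_0$ of size at most $\mathrm{vc}(J_0)+4+\varepsilon(14\nu+4)$. The ratio is at most $1+28\varepsilon+o(1)$, which proves the hardness.

Claim (ii) is trivial when $M(S)\ge2h$, by taking all of $V(J)$. So assume $M(S)<2h$. Then no heavy vertex is a GC, no segment contains two heavy vertices, and $l(S)\le M(S)-h$.

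*An orientation for (A) and (B).* At each original vertex $v$, choose one of its three subdivided edges and direct the first two edges on it away from $v$. On the other two, direct the first two edges towards $v$. Direct the middle edge of each subdivided edge so that one of its ends becomes a source or a sink of $J$.

Every cycle of $J$ passes through such a vertex, so the orientation is acyclic. Each original vertex $v$ has in-degree $2$ and a single out-neighbour $v'$. The vertex $v'$ has in-degree and out-degree $1$.

*Case (A).* Give each $y\in V(J)$ its own heavy vertex $y^*$. Add $y\to y^*\to t$ if $y$ has in-degree $2$ in $J$, and $s\to y^*\to y$ otherwise.

For (i), take $S=K\cup\{s,t\}$. Each segment is $\{y^*\}$ or $\{y,y^*\}$, and has at most two inputs and two outputs.

For (ii), an edge $yz$ of $J$ with neither end in $S$ would put $y^*$ and $z^*$ in one segment. So $S\cap V(J)$ is a cover.

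*Case (B).* Proceed as in (A), except that each pair $v,v'$ shares one heavy vertex $v^*$. Replace the edge $v\to v'$ by $v\to v^*\to v'$, and add $v'\to t$.

For (i), again take $S=K\cup\{s,t\}$, which contains $v$ or $v'$. A lone heavy vertex has type $(1,1)$. The segment $\{v,v^*\}$ has type $(2,1)$, and $\{v^*,v'\}$ has type $(1,2)$. Any other segment is $\{y,y^*\}$ with $y$ of degree $2$ in $J$, and has type $(2,1)$ or $(1,2)$.

For (ii), $S$ covers every edge of $J$ other than the edges $vv'$, as in (A). Suppose it contains neither $v$ nor $v'$. Then their other three neighbours in $J$ are GCs, and their segment has at least two inputs. It also has at least two outputs: the out-neighbour of $v'$ in $J$, and $t$. This is not allowed, so $S\cap V(J)$ is a cover.

*Bounded degree.* In (A) and (B), replace $s$ by a directed path of zero-cost vertices, with a separate vertex for each edge leaving $s$. Treat $t$ in the same way. All in-degrees and out-degrees are now at most $2$.

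In (i), make all path vertices GCs; the types of the segments do not change. In (ii) of case (B), the second output is the first GC encountered from $v'$ along the path to the target. This proves part 3.

*Case (C).* For each $y\in V(J)$, add $s\to y^*\to y$ with $y^*$ heavy. Replace each edge $yz$ of $J$ by a vertex $e$ of cost $1$, with edges $y\to e$, $z\to e$ and $e\to t$.

For (i), take $S=K\cup\{s,t\}$. The segment of a vertex $y\notin K$ consists of $y^*$, $y$ and at most three edge vertices. Its inputs are $s$ and the neighbours of $y$ in $J$, and its only output is $t$. All other segments are single vertices of type $(1,1)$ or $(2,1)$.

For (ii), $S$ must contain $y$, $z$ or $e$ for each edge $yz$. Replacing each such $e$ by one of its ends gives a cover of size at most $l(S)$. ∎

## 6. Memory Cut-offs

We report no experiments. Since $\Theta_1\subseteq\Theta_a$, our optimum never exceeds that of [7]. Two families with unit costs show how large the difference can be.

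**Shared context.** Take a chain $s\to x_1\to\dots\to x_r\to t$ and a vertex $c$, with edges $s\to c$ and $c\to x_j$ for all $j$. The in-degree is $2$.

If $c$ is not a GC, all non-GCs lie in one segment. If $c$ is a GC, any segment would have two inputs. So under $\Theta_1$ the peak memory is exactly $n$.

Under $\Theta_2$, store $c$ and every $\lceil\sqrt r\rceil$-th vertex of the chain. The peak memory is $2\sqrt n+O(1)$.

**Parallel heads.** Let $a\ge2$, and let $s$ feed $p_1,\dots,p_a$. Let each of $q_1,\dots,q_r$ read all the $p_i$ and feed $t$. Under $\Theta_a$, storing $s$, $t$ and the $p_i$ gives peak memory $a+3$.

Now allow fewer than $a$ inputs per segment. If all the $p_i$ are GCs, then all the $q_j$ must be GCs as well. Otherwise, all unstored $q_j$ lie in a single segment. In both cases the peak memory is at least $r=n-a-2$.

Thus the second input, and again the third, can each save a factor of $\Omega(n)$.

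## 7. Conclusion

Optimal checkpoint search on arbitrary computation graphs remains polynomial for segments with three inputs and one output. Up to mirror image, no rule on the numbers of inputs and outputs goes further unless P = NP. The enlarged solution space has a complete division tree and supports a memory budget.

Our guarantees concern objective (1), with one re-forward per segment. The worst-case exponents are large, and for single-input segments the earlier solvers [7, 13] are faster. Lowering these exponents is the main remaining question.
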